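# The Price of Boltzmann Exploration: Sharp Lower Bounds for Average-Reward Q-Learning with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Nanda proved that undiscounted Q-learning, with visit-count stepsizes and no normalizing offset, has sample complexity $\tilde O(\epsilon^{-2})$ under a fixed behavior policy. We determine how far the stepsizes and the sampling rule in this result can be relaxed. First, on a generic instance, a nonincreasing visit-count stepsize gives a polynomial rate only if it is asymptotic to $\alpha/n$. Second, suppose that actions are drawn from the Boltzmann policy at temperature $\tau$, and let $g=r^*/\tau$, where $r^*$ is the optimal average reward. For almost every reward function and every such stepsize, the sample complexity exponent is at least $1+\sqrt g$ when $g>1$, and at least $1+|g|$ when $g<-1$. Both bounds are sharp. On a two-state instance with contraction factor $\beta$ and $g>1$, the optimal exponent is exactly $2+(g-1)/(1-\beta)$. When $g>3/2$, the stepsizes for which Chen and Nanda obtain their optimal rate almost surely fail to converge. The proofs rest on a two-dimensional feedback mode, between values and visit counts, that is present in every MDP with at least two actions.

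## 1 Introduction

Many applications of reinforcement learning, such as queueing and inventory control, never terminate and are judged by their long-run reward per step. Q-learning is harder to analyze under this criterion than under discounting, because the Bellman equation determines the Q-function only up to a constant. The classical remedy, relative value iteration (RVI) Q-learning [Abounadi et al., 2001], subtracts an estimate of the optimal average reward $r^*$ from each temporal difference.

Chen and Nanda [2025] showed that this subtraction can be omitted. They use the stepsize $\alpha/(N_k(s,a)+h)$, where $N_k(s,a)$ counts visits, so that all entries of the iterate drift at the same speed. If the Bellman operator contracts the span seminorm by a factor $\beta$ and $\alpha\ge 2/(1-\beta)$, the mean-square span error is $\tilde O(1/k)$.

Their theorem has two restrictions. The stepsize has one particular form, tuned to the unknown $\beta$, and the behavior policy cannot depend on the iterates. Discounted Q-learning needs neither restriction. We show that both are essential here.

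### 1.1 Main Contributions

**The Necessity of Harmonic Clocks.** On a generic instance, a nonincreasing stepsize $\kappa(N_k(s,a))$ gives a polynomial rate only if $n\kappa(n)$ has a finite positive limit (Theorem 1). Consequently, no such stepsize guarantees a positive convergence exponent independent of $\beta$, even under a fixed behavior policy (Corollary 1).

**Sharp Limits under Boltzmann Exploration.** When $|r^*|$ exceeds the temperature, the rate $\tilde O(1/k)$ is unattainable, however the stepsize is tuned (Theorem 2). This holds instance by instance, for almost every reward function. We compute the best exponent on two families of instances (Theorem 3). The first shows that Theorem 2 is sharp. On the second, $1/(1-\beta)$ enters the exponent of the sample complexity.

**Technical Contributions.** A dimension count gives a linear functional that removes both the transition kernel and the state distribution from the linearized dynamics. What remains is a $2\times2$ matrix depending only on $\alpha$, $r^*$ and $\tau$. We turn its eigenvalues into almost-sure lower bounds by comparing two conditionally independent continuations of one run.

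### 1.2 Related Literature

**Average-Reward Q-Learning.** The closest work is Chen and Nanda [2025], who also prove that stepsizes depending only on $k$ generally lead to a wrong limit. Chen et al. [2026] replace span contraction by a reachability assumption, still under a fixed behavior policy. Kar et al. [2026] obtain an $O(1/k)$ mean-square residual for synchronous RVI Q-learning. The asymptotic theory of asynchronous updates assumes balance conditions on the visit counts [Borkar, 1998; Yu et al., 2024]. Antrobius and Zhang [2026] construct an instance where differential TD learning diverges *without* visit-count stepsizes. The failures below occur *with* them, and on almost every instance.

**Discounted Q-Learning.** Under discounting, the stepsize $1/n$ can be slow [Szepesvári, 1997], but polynomial stepsizes give an exponent independent of the discount factor [Even-Dar and Mansour, 2003]. Nanda and Chen [2025] obtain $\tilde O(\epsilon^{-2})$ under softmax exploration mixed with uniform exploration. The lower bound of Li et al. [2024] concerns the horizon dependence of the constant multiplying $\epsilon^{-2}$, whereas ours concerns the power of $\epsilon$. Sensitivity to reward offsets was studied by Naik et al. [2024].

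**Stochastic Approximation.** Visit-count stepsizes can interact badly with policy-dependent sampling in Monte Carlo control [Oliviers and Vinnicombe, 2026] and with aggregated values [arXiv:2612.17088]. Avoidance of unstable equilibria goes back to Pemantle [1990] and Brandière and Duflo [1996]. Proposition 1 is a result of that type, which also covers slow stable modes and irregular visit-count stepsizes. Its proof uses the Poisson equation [Benveniste et al., 1990] and the classical Lyapunov–Perron method.

## 2 From Fixed Behavior Policies to Boltzmann Exploration

### 2.1 Background

Consider a finite MDP with kernel $p$, reward $\mathcal R$ and $|\mathcal A|\ge2$ actions. Write $\mathcal X=\mathcal S\times\mathcal A$ and $\mathrm{sp}(Q)=(\max Q-\min Q)/2$. The Bellman operator is
$$[\mathcal H(Q)](s,a)=\mathcal R(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a'),$$
and $Q^*$ satisfies $\mathcal H(Q^*)-Q^*=r^*\mathbf 1$. Given a policy $\pi_0$ with full support and a temperature $\tau\in(0,\infty]$, define
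$$\pi_Q(a|s)\propto\pi_0(a|s)e^{Q(s,a)/\tau},\qquad g=r^*/\tau .$$
The case $\tau=\infty$ is a fixed behavior policy.

**Assumption 1.** (i) $\mathcal H$ contracts $\mathrm{sp}$ by a factor $\beta<1$. (ii) The state chain under $\pi_0$ is irreducible. (iii) Each $Q^*(s,\cdot)$ has a unique maximizer $a^*(s)$.

Let $D^Q$ be the stationary state–action distribution under $\pi_Q$, and put $D=D^{Q^*}$.

**Assumption 2.** Two of the nonzero numbers $\log(D(x)/D(x'))$, $x,x'\in\mathcal X$, have an irrational ratio.

Parts (i) and (ii) are assumed by Chen and Nanda. If $\tau<\infty$ and $|\mathcal X|\ge3$, the other conditions hold for almost every reward function. Indeed, $\log(D(s,a)/D(s,a'))$ is a nonconstant affine function of $Q^*(s,a)-Q^*(s,a')$, so failure confines $Q^*$ to countably many hyperplanes. The map $(Q^*\bmod\mathbf 1,\,r^*)\mapsto\mathcal R$ is Lipschitz between spaces of equal dimension, and therefore preserves null sets.

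### 2.2 The Algorithm

Start from deterministic $Q_1$ and $S_1$. At iteration $k$, draw $A_k\sim\pi_{Q_k}(\cdot|S_k)$ and $S_{k+1}\sim p(\cdot|S_k,A_k)$, and set
$$Q_{k+1}(x)=Q_k(x)+\alpha_k(x)I_k(x)\delta_k,\qquad \delta_k=\mathcal R(S_k,A_k)+\max_{a'}Q_k(S_{k+1},a')-Q_k(S_k,A_k).$$
Here $I_k(x)$ indicates that $(S_k,A_k)=x$, and $N_k=\sum_{j\le k}I_j$. The error is $\mathrm{err}_k=\mathrm{sp}(Q_k-Q^*)$. The centering step in Chen and Nanda's second algorithm changes neither the policy nor this error, so our results cover both of their algorithms.

**Definition 1.** A *local clock* is a rule $\alpha_k(x)=\kappa(N_k(x))$, where $\kappa(n)\in(0,1]$ is nonincreasing and $\sum_n\kappa(n)=\infty$. It is *harmonic with coefficient* $\alpha\in(0,\infty)$ if $n\kappa(n)\to\alpha$. An *accelerated clock* is a rule $\alpha_k(x)=\eta_k/(N_k(x)+h)$, where $h\ge0$, $0<\eta_k\uparrow\infty$ and $\eta_k/k\downarrow0$.

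The polynomially decaying variants proposed in Section 5.3 of Chen and Nanda [2025] are accelerated clocks.

### 2.3 The Convergence Exponent

Define
$$\mathcal E_\lambda=\Big\{\sum_k k^{\lambda-1}\mathrm{err}_k<\infty\Big\},\qquad \Lambda=\sup\{\lambda>0:\mathcal E_\lambda\text{ occurs}\},$$
with $\sup\emptyset=0$. If $\mathrm{err}_k=O(k^{-\lambda})$ on a sample path, then $\Lambda\ge\lambda$ on that path. If $\mathbb E[\mathrm{err}_k]=O(k^{-\lambda})$, then $\Lambda\ge\lambda$ almost surely (a.s.).

Thus an a.s. bound $\Lambda\le1/\rho$ limits both pathwise and expected rates. It implies that the number of iterations after which $\mathbb E[\mathrm{err}_k]$ stays below $\epsilon$ is not $O(\epsilon^{-\rho'})$ for any $\rho'<\rho$.

## 3 The Necessity of Harmonic Clocks

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $r^*\ne0$, and $\tau\in(0,\infty]$. If a local clock satisfies $\mathbb P(\Lambda>0)>0$, then there are $\alpha,c>0$ such that*
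$$\kappa(n)=\alpha/n+O(n^{-1-c}).$$

The proof is in Appendix B. The theorem excludes every polynomial rate for $\kappa(n)=n^{-c}$ with $0\le c<1$, and for $\kappa(n)=(1+\log n)/n$. It even excludes the halving schedule $2^{-\lfloor\log_2n\rfloor}$, which is within a factor of two of $1/n$.

**Example 1.** Fix $r\ne0$ and $\Delta\in(0,1/2]$. The MDP $\mathcal M_1$ has one state and three actions, with rewards $r$, $r-\Delta$ and $r-\sqrt2\Delta$. The MDP $\mathcal M_2$ has two states, each with these three actions. Under every action, its state is retained with probability $(1+\beta)/2$, where $\beta\in(0,1)$. In both MDPs, $r^*=r$ and $Q^*=\mathcal R$ up to a constant. Their contraction factors are $0$ and $\beta$.

**Corollary 1.** *Let $\tau=\infty$ and $\pi_0=(1/6,1/3,1/2)$. For every local clock and every $\lambda>0$, there is $\beta<1$ such that $\Lambda<\lambda$ a.s. on $\mathcal M_2$.*

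The proof is in Appendix C. Hence no choice of local clock removes the need to know a bound on $\beta$ in Chen and Nanda's $\tilde O(1/k)$ guarantee.

## 4 Q-Learning with Boltzmann Exploration

The following intuition explains the results. With a harmonic clock, each visit to $x$ adds about $\alpha r^*/N_k(x)$ to its value. So $Q_k(x)$ contains a term $\alpha r^*\log N_k(x)$, which the Boltzmann policy turns into a weight $N_k(x)^{\alpha g}$, as in a nonlinear Pólya urn. A small $\alpha$ makes learning slow, while a large $\alpha$ makes this feedback strong.

Define
$$\rho(g)=\begin{cases}1+|g|,&g<-1,\\ 2,&|g|\le1,\\ 1+\sqrt g,&g>1.\end{cases}$$

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *Let $g>1$. For every harmonic clock with $\alpha>1/(g-1)$, and for every accelerated clock, $\mathbb P(\mathrm{err}_k\to0)=0$.*
2. *Let $|g|>1$. Every harmonic clock satisfies $\Lambda\le1/\rho(g)$ a.s. Under Assumption 2, every local clock does.*

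The proof is in Section 5. Part 1 applies to Chen and Nanda's choice $\alpha\ge2/(1-\beta)$ whenever $r^*>3\tau/2$. Part 2 allows the clock to be designed with full knowledge of the MDP.

The next theorem gives matching upper bounds. Set $\rho_1=\rho(g)$, and set
$$\rho_2=2+\frac{g-1}{1-\beta}\ \text{ if }g>1,\qquad \rho_2=\rho(g)\ \text{ otherwise}.$$

**Theorem 3.** *Fix $r\neq0$, $\beta\in(0,1)$ and $\tau<\infty$, and let $\pi_0$ be uniform. For all sufficiently small $\Delta$, the following hold on $\mathcal M_i$, $i=1,2$.*

1. *If $|g|>1$, every local clock satisfies $\Lambda\le1/\rho_i$ a.s.*
2. *For every $\lambda\in(0,1/\rho_i)$, there is $\alpha>0$ such that, with $Q_1=0$ and $\kappa(n)=\alpha/(n+h)$,*
$$\mathbb P\big(\mathrm{err}_k=O(k^{-\lambda})\big)\to1\quad\text{as the integer }h\to\infty .$$

The proof is in Appendix C. For example, take $r=1$, $\tau=0.1$ and $\beta=0.9$. The best sample complexity exponent on $\mathcal M_2$ is then $92$, whereas a fixed behavior policy achieves $2$ on the same MDP.

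## 5 Proof of Theorem 2

Let $\mathcal F_k=\sigma(S_1,A_1,\dots,S_k)$ and $Y_k=(S_k,A_k,S_{k+1})$. Let $\mathcal Y$ be the set of triples $y=(s,a,s')$ with $p(s'|s,a)>0$. Put $\nu^Q(y)=D^Q(s,a)p(s'|s,a)$ and $\nu=\nu^{Q^*}$. Lemmas 1 and 2 are proved in Appendix A.

**Lemma 1.** *For each $\phi:\mathcal Y\to\mathbb R$, there are bounded martingale differences $\zeta^\phi_j$ such that, uniformly in $k\le l$,*
$$\sum_{j=k}^l\big(\phi(Y_j)-\nu(\phi)\big)=\sum_{j=k}^l\zeta_j^\phi+O\Big(1+\sum_{j=k}^l\mathrm{err}_j\Big).\tag{1}$$
*For $\lambda\in(0,1/2)$, the following hold a.s., with path-dependent constants.*

*(a) If $\mathrm{err}_k\to0$, then $N_k/k\to D$.*

*(b) On $\mathcal E_\lambda$, we have $\sum_{j\le k}\mathrm{err}_j=O(k^{1-\lambda})$ and $N_k=kD+O(k^{1-\lambda})$.*

*(c) For a local clock with $\kappa(n)\le n^{-1+o(1)}$, we have $\mathrm{err}_k\le k^{-\lambda/2+o(1)}$ on $\mathcal E_\lambda$.*

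### 5.1 A Joint Recursion for Values and Visit Counts

Following Chen and Nanda, we include the empirical frequencies in the state. Let $V=\mathbb R^{\mathcal X}/\mathbb R\mathbf 1$, and give $V^2$ the norm $|(q,u)|=\mathrm{sp}(q)+\mathrm{sp}(u)$. Products, quotients and logarithms of vectors are taken entrywise, before passing to $V$. Set
$$\bar N_k=N_{k-1}+\mathbf 1,\qquad X_k=(q_k,u_k)=\big(Q_k-Q^*,\ \log(\bar N_k/D)\big)\in V^2.$$
Let $D_u$ be the probability vector proportional to $De^u$. Then $\bar N_k=(k-1+|\mathcal X|)D_{u_k}$.

We treat two kinds of clocks together.

- For a harmonic clock, put $\gamma_k=1/k$, $\iota=1$ and $b(n)=\kappa(n)-\alpha/n=o(1/n)$.
- For an accelerated clock, put $\gamma_k=\eta_k/k$, $\iota=0$, $\alpha=1$ and $b=0$.

In both cases, $\gamma_k\downarrow0$ and $k\gamma_k$ is nondecreasing. The maps $\Gamma_k(q,u)=(q,u/(k\gamma_k))$ converge to $\Gamma(q,u)=(q,\iota u)$.

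For $X=(q,u)$, let $Q=Q^*+q$, and let $\delta(q,y)$ be the temporal difference of $Q$ on the transition $y$. With $\mathbf e_{s,a}$ denoting a coordinate vector, define
$$G(X,y)=\frac{\big(\alpha\delta(q,y)\mathbf e_{s,a},\ \mathbf e_{s,a}\big)}{D_u(s,a)},\qquad f(X)=\sum_y\nu^Q(y)G(X,y)=\big(\alpha w\,(\mathcal H(Q)-Q),\ w\big),$$
where $w=D^Q/D_u$. Note that $f(0)=0$ in $V^2$. Finally, let $\Theta(n)=\sum_{m\le n}b(m)$ and $B_j=\mathcal H(Q_j)-Q_j$.

**Lemma 2.** *Fix a closed ball $\mathcal C\subset V^2$ centered at $0$. If $X_j\in\mathcal C$, then $|X_{j+1}-X_j|=O(\gamma_j)$. There are bounded martingale differences $\xi_j$ such that, whenever $X_K,\dots,X_k\in\mathcal C$ and $\sum_{j=K}^{k-1}\gamma_j\le2$,*
$$X_k=X_K+\sum_{j=K}^{k-1}\gamma_j\big(\Gamma_jf(X_j)+\xi_j\big)+(U_{K,k},0)+O(\gamma_K),\tag{2}$$
*where $U_{K,k}=\sum_{j=K}^{k-1}\big(\Theta(N_j)-\Theta(N_{j-1})\big)B_j$. The constants are deterministic. If $X_j\to0$, then $\xi_j-\xi^*(Y_j)\to0$, where*
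$$\xi^*(y)=\Gamma\big(G(0,y)+\Psi_0(s')-\Psi_0(s)\big)$$
*for a fixed function $\Psi_0$.*

### 5.2 A Mode Shared by All MDPs

By Assumption 1(iii), $f$ is smooth near $0$. Let $(Pq)(s,a)=\sum_{s'}p(s'|s,a)q(s',a^*(s'))$, and let $J$ be the derivative of $Q\mapsto\log D^Q$ at $Q^*$. The Jacobian of $\Gamma f$ at $0$ is
$$M(q,u)=\big(\alpha r^*(Jq-u)+\alpha(Pq-q),\ \ \iota(Jq-u)\big).\tag{3}$$
By the form of the Boltzmann policy, $(Jq)(s,a)-q(s,a)/\tau$ depends only on $s$.

Call an eigenvalue $z$ of $M$ *excited* if there is a complex linear functional $v$, with $vM=zv$, such that $v\Gamma G(0,y)$ is not of the form $F(s)-F(s')$ on $\mathcal Y$. In that case $\nu(|v\xi^*|^2)>0$.

**Lemma 3.** *If $r^*\ne0$, every nonzero root of*
$$\chi(z)=z^2+\big(\iota-\alpha(g-1)\big)z+\iota\alpha$$
*is an excited eigenvalue of $M$.*

*Proof.* Consider the equations
$$\sum_a\ell(s,a)=0\quad(s\in\mathcal S),\qquad \sum_{x}\ell(x)p(s'|x)=0\quad(s'\in\mathcal S).\tag{4}$$
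The two families have the same sum, so their joint rank is at most $2|\mathcal S|-1<|\mathcal X|$. Choose a real solution $\ell\ne0$. Then $\ell^\top Pq=0$ and $\ell^\top Jq=\ell^\top q/\tau$. By (3), the surjection $\Pi(q,u)=(\ell^\top q,\ell^\top u)$ satisfies
$$\Pi M=M_0\Pi,\qquad M_0=\begin{pmatrix}\alpha(g-1)&-\alpha r^*\\ \iota/\tau&-\iota\end{pmatrix}.$$
The characteristic polynomial of $M_0$ is $\chi$.

Let $(c_1,c_2)$ be a left eigenvector of $M_0$ for a root $z\ne0$, and put $v=(c_1,c_2)\Pi$. The second column gives $c_*:=c_1\alpha r^*+c_2\iota=-zc_2$. Hence $c_*\ne0$, since otherwise $c_2=c_1=0$.

Under $\nu$, the conditional mean of $v\Gamma G(0,y)$ given $(s,a)$ is $c_*\ell(s,a)/D(s,a)$. By (4), its conditional mean given $s$ is zero. If $v\Gamma G(0,y)=F(s)-F(s')$, then $F$ is harmonic for an irreducible finite chain, and hence constant. This forces $c_*\ell=0$, a contradiction. ∎

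### 5.3 Excited Modes Cannot Be Avoided

**Proposition 1.** *Let $z$ be an excited eigenvalue of $M$.*

*(a) If $\operatorname{Re}z>0$, then $\mathbb P(\mathrm{err}_k\to0)=0$.*

*(b) If the clock is harmonic and $\operatorname{Re}z>-1/2$, then $\Lambda\le\max(0,-\operatorname{Re}z)$ a.s.*

*Proof.* Choose $\lambda>-\operatorname{Re}z$ such that no eigenvalue of $M$ has real part $-\lambda$. For (a), take $\lambda<0$ and $\mathcal E=\{\mathrm{err}_k\to0\}$. For (b), take $\lambda\in(0,1/2)$, arbitrarily close to $\max(0,-\operatorname{Re}z)$, and $\mathcal E=\mathcal E_\lambda$. It suffices to show that $\mathbb P(\mathcal E)=0$. By Lemma 1, $X_k\to0$ a.s. on $\mathcal E$.

**Step One: Two Continuations.** Fix a large $n$. Construct a primed run that shares the history $\mathcal F_n$ and then evolves conditionally independently. It has the same law as the original run. Put $W_k=X_k-X_k'$ and $\tilde\xi_j=\xi_j-\xi_j'$, so that $W_n=0$. Constants below are deterministic and independent of $n$.

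Let $t_k=\sum_{j=n}^{k-1}\gamma_j$, and let $K_i$ be the first $k\ge n$ with $t_k\ge i$. Then $t_{K_i}=i+O(\gamma_{K_i})$. On the block $\mathcal B_i=\{K_i,\dots,K_{i+1}\}$, define
$$m_i=\max_{k\in\mathcal B_i}|W_k|,\qquad \omega_i=\sqrt{\gamma_{K_i}}+\max_{k\in\mathcal B_i}\Big|\sum_{j=K_i}^{k-1}\gamma_j\tilde\xi_j\Big|,\qquad \Omega=\sup_ie^{\lambda i}\omega_i.$$
In case (a) we have $\lambda<0$. In case (b) we have $K_i\asymp ne^i$ and $\lambda<1/2$. Together with Doob's inequality, these facts give
$$\sum_ie^{2\lambda i}\gamma_{K_i}\le C\gamma_n,\qquad \mathbb E\Omega^2\le C\gamma_n.\tag{5}$$
Moreover, a.s. on $\mathcal E\cap\mathcal E'$,
$$\sup_i e^{\lambda i}\min_{k\in\mathcal B_i}|W_k|<\infty.\tag{6}$$
This is immediate in case (a). In case (b), average $|X_k|+|X_k'|$ over the block and use Lemma 1(b).

**Step Two: Linearizing the Difference.** Let $\epsilon_n=\sup_{k\ge n}(|X_k|+|X'_k|)+\bar\epsilon_n$, where the deterministic sequence $\bar\epsilon_n\ge\sqrt{\gamma_n}$ tends to zero sufficiently slowly. In this step and the next, work on $\mathcal E\cap\mathcal E'\cap\{\epsilon_n\le\epsilon_0\}$, for a small constant $\epsilon_0$. We claim that, for $k\in\mathcal B_i$,
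$$W_k=W_{K_i}+\sum_{j=K_i}^{k-1}\gamma_j(MW_j+\tilde\xi_j)+O\big(\epsilon_n(m_i+\omega_i)\big).\tag{7}$$

Subtract the two copies of (2). Smoothness of $f$ and $\Gamma_j\to\Gamma$ give
$$\Gamma_j\big(f(X_j)-f(X'_j)\big)=MW_j+O(\epsilon_n|W_j|).$$
Also, $\gamma_{K_i}\le\epsilon_n\omega_i$. For the remaining term, put $\vartheta_j=\Theta(N_j)-\Theta(N_j')$ and write
$$U-U'=\sum_j(\vartheta_j-\vartheta_{j-1})B_j+\sum_j\big(\Theta(N_j')-\Theta(N'_{j-1})\big)(B_j-B_j').$$
All counts are of order $j$, and $\|N_j-N_j'\|_\infty\le Cj|W_{j+1}|$. Since $b(m)=o(1/m)$, we get $\vartheta_j=O(\epsilon_n|W_{j+1}|)$. The sequence $B_j$ is bounded and has total variation $O(1)$ on a block. Summation by parts therefore bounds the first sum by $C\epsilon_nm_i$. Each term of the second sum is $O(\epsilon_nm_i/j)$. This proves (7).

Apply variation of constants to (7), using $\mathrm{Id}+\gamma_jM=e^{\gamma_jM}+O(\gamma_j^2)$:
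$$W_k=e^{(t_k-t_{K_i})M}W_{K_i}+\sum_{j=K_i}^{k-1}\gamma_je^{(t_k-t_j)M}\tilde\xi_j+O\big(\epsilon_n(m_i+\omega_i)\big).$$
The sum is $O(\omega_i)$ by summation by parts. The matrix exponentials and their inverses are bounded. For small $\epsilon_0$, it follows that
$$m_i\le C\Big(\min_{k\in\mathcal B_i}|W_k|+\omega_i\Big),\tag{8}$$
and hence that
$$W_{K_{i+1}}=e^MW_{K_i}+\sum_{j=K_i}^{K_{i+1}-1}\gamma_je^{(i+1-t_j)M}\tilde\xi_j+O\big(\epsilon_n(|W_{K_i}|+\omega_i)\big).\tag{9}$$

**Step Three: The Two Noise Sequences Must Cancel.** By (5), (6) and (8), the sequence $\hat W_i=e^{\lambda i}W_{K_i}$ is a.s. bounded. By (9),
$$\hat W_{i+1}=e^\lambda e^M\hat W_i+O(\Omega+\epsilon_n|\hat W_i|).$$
The matrix $e^\lambda e^M$ has no eigenvalue on the unit circle. Solve its contracting component forward from $\hat W_0=0$. Solve its expanding component backward from infinity, using boundedness. This gives
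$$\sup_i|\hat W_i|\le C\Big(\Omega+\epsilon_n\sup_i|\hat W_i|\Big).$$
For small $\epsilon_0$, we conclude that $|W_{K_i}|\le Ce^{-\lambda i}\Omega$.

Let $v$ be the functional witnessing that $z$ is excited. Define
$$Z_n=\gamma_n^{-1/2}\sum_{j\ge n}\gamma_je^{-zt_j}v\xi_j,$$
and define $Z_n'$ likewise. By (5), the squared moduli of the coefficients have a bounded sum. Thus these martingale series converge, with uniformly bounded fourth moments.

Apply $e^{-z(i+1)}v$ to (9) and sum over $i$. Since $\operatorname{Re}z+\lambda>0$, the $W$ terms telescope to zero and the errors are summable. We obtain
$$|Z_n-Z_n'|\le C\epsilon_n\Omega/\sqrt{\gamma_n}.$$
Now $\epsilon_n\mathbf 1_{\mathcal E\cap\mathcal E'}\to0$ in probability. By (5), so does $(Z_n-Z_n')\mathbf 1_{\mathcal E\cap\mathcal E'}$.

**Step Four: Independence Prevents Cancellation.** Let $p_n=\mathbb P(\mathcal E\mid\mathcal F_n)$. By Lévy's zero–one law and symmetry, both $\mathbf 1_{\mathcal E}-p_n$ and $\mathbf 1_{\mathcal E'}-p_n$ tend to zero in probability. Hence so does $\mathbf 1_{\mathcal E\cap\mathcal E'}-p_n$. Conditional independence, Step Three and the fourth-moment bound give
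$$2\,\mathbb E\big[p_n|Z_n|^2\big]=\mathbb E\big[p_n|Z_n-Z_n'|^2\big]\to0.$$

On the other hand, let $L_n=\lfloor1/\gamma_n\rfloor\to\infty$. For $n\le j<n+L_n$, we have $t_j\le1$ and $\gamma_j\ge n\gamma_n/j\ge c\gamma_n$. Orthogonality of martingale differences yields
$$\mathbb E\big[p_n|Z_n|^2\big]\ge c'\,\mathbb E\Big[\frac{p_n}{L_n}\sum_{j=n}^{n+L_n-1}|v\xi_j|^2\Big].$$
By Lemma 2 and (1), the right side converges to $c'\,\nu(|v\xi^*|^2)\,\mathbb P(\mathcal E)$. Therefore $\mathbb P(\mathcal E)=0$. ∎

### 5.4 Solving the Characteristic Equation

For an accelerated clock, $g-1$ is a root of $\chi$. For a harmonic clock, the roots sum to $\alpha(g-1)-1$. Under the hypotheses of Part 1, some root therefore has positive real part. Lemma 3 and Proposition 1(a) prove Part 1.

For Part 2, first take a harmonic clock. By Lemma 3 and Proposition 1(b), it suffices to find a root with real part at least $-1/\rho(g)$.

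If $g<-1$, put $z_0=-1/(1-g)$. Then $\chi(z_0)=z_0(z_0+1)<0<\chi(0)$, so a root lies in $(z_0,0)$.

If $g>1$, let $-\lambda$ be the larger real part of the two roots. We may assume $\lambda>0$. The sum and product of the roots give $2\lambda\le1-\alpha(g-1)$ and $\lambda^2\le\alpha$. Hence $\lambda<1/2$ and $g\lambda^2\le(1-\lambda)^2$. This is the required bound $\lambda\le1/(1+\sqrt g)$.

Under Assumption 2, every other local clock has $\Lambda=0$ a.s. by Theorem 1. ∎

## 6 Discussion on the Scope of the Lower Bounds

**Forced Exploration.** The lower bounds use the Boltzmann form only near $Q^*$, where every action has positive probability. They remain valid if the policy is changed outside a span neighborhood of $Q^*$. In particular, imposing a floor below $\min_{s,a}\pi_{Q^*}(a|s)$ on the action probabilities does not help.

**Reward Offsets.** Subtracting a constant $c$ from the rewards replaces $g$ by $(r^*-c)/\tau$. To escape Theorem 2 this way, one must know $r^*$ to within $\tau$. RVI Q-learning learns its offset and is not covered by our bounds, which are specific to the algorithm of Section 2.2.

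## 7 Conclusion

For offset-free average-reward Q-learning on a generic instance, only harmonic local clocks give polynomial rates. Under Boltzmann exploration, they can retain the rate $\tilde O(1/k)$ only if $|r^*|\le\tau$. Two directions remain open.

1. Our lower bounds concern the last iterate of a schedule that does not depend on the target accuracy. They do not cover averaging, nonmonotone clocks, or accelerated clocks with $g<-1$.
2. Our matching upper bounds hold with probability arbitrarily close to one, on the instances of Example 1. We do not prove them in expectation. The worst $\beta$-contractive MDP may also be harder than $\mathcal M_2$.

# Appendices

## A Proofs of the Technical Lemmas in Section 5

For a function $\phi$ on $\mathcal Y$, the Poisson equation of the irreducible state chain under $\pi_Q$ provides a function $\psi$ such that
$$\phi(y)-\nu^Q(\phi)+\psi(s')-\psi(s)\tag{10}$$
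has mean zero given $s$, when $a\sim\pi_Q(\cdot|s)$. Normalized to have stationary mean zero, $\psi$ is linear in $\phi$ and smooth in $Q$.

### A.1 Proof of Lemma 1

Take $Q=Q^*$ in (10) and evaluate at $Y_j$. Since $\|\pi_{Q_j}-\pi_{Q^*}\|\le C\,\mathrm{err}_j$, its conditional mean given $\mathcal F_j$ is $O(\mathrm{err}_j)$. Subtract that mean to define $\zeta_j^\phi$. The $\psi$ terms telescope, which proves (1).

By Azuma's inequality, $\sum_{j\le k}\zeta_j^\phi=O(\sqrt{k\log k})$ a.s. Taking $\phi$ to indicate a state–action pair gives (a). It also gives (b), because
$$\sum_{j\le k}\mathrm{err}_j\le k^{1-\lambda}\sum_jj^{\lambda-1}\mathrm{err}_j.$$

For (c), use (b) and $|\delta_j|\le C(1+\mathrm{err}_j)$ to obtain
$$1+\mathrm{err}_{j+1}\le\big(1+j^{-1+o(1)}\big)(1+\mathrm{err}_j).$$
By (b), some $j\in[k-k^{1-\lambda/2},k]$ has $\mathrm{err}_j=O(k^{-\lambda/2})$. Iterating from this $j$ to $k$ proves (c). ∎

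### A.2 Proof of Lemma 2

Let $\Psi(X,\cdot)$ solve the Poisson equation for $G(X,\cdot)$ at $Q=Q^*+q$. It is bounded and Lipschitz on $\mathcal C$.

Suppose that $X_j\in\mathcal C$. Every entry of $\bar N_j$ is then of order $j$, and $N_j=\bar N_j$ at the visited pair. Using $\log(1+1/m)=1/m+O(m^{-2})$ and $1/j=O(\gamma_j)$, we get
$$X_{j+1}-X_j=\gamma_j\Gamma_jG(X_j,Y_j)+\big(I_jb(\bar N_j)\delta_j,\,0\big)+O(\gamma_j^2).\tag{11}$$
In particular, the increment is $O(\gamma_j)$. Set $\xi_j=0$ if $X_j\notin\mathcal C$, and otherwise set
$$\xi_j=\Gamma_j\big[G(X_j,Y_j)-f(X_j)+\Psi(X_j,S_{j+1})-\Psi(X_j,S_j)\big]+\gamma_j^{-1}\big(I_jb(\bar N_j)(\delta_j\mathbf 1-B_j),\,0\big).$$
Both terms are bounded and have conditional mean zero. The second tends to zero, because $b(m)=o(1/m)$. This gives the statement about $\xi^*$, with $\Psi_0=\Psi(0,\cdot)$.

Summing (11) gives (2), up to $\sum_jO(\gamma_j^2)=O(\gamma_K)$ and the term
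$$\sum_{j=K}^{k-1}\gamma_j\Gamma_j\big[\Psi(X_j,S_j)-\Psi(X_j,S_{j+1})\big].$$
This term is also $O(\gamma_K)$ by summation by parts. Indeed, the two weights $\gamma_j$ and $1/j$ are monotone, and $\Psi(X_{j+1},\cdot)-\Psi(X_j,\cdot)=O(\gamma_j)$. ∎

## B Proof of Theorem 1

Fix $\lambda\in(0,1/2)$ with $\mathbb P(\mathcal E_\lambda)>0$. The function $T(t)=\int_0^t\kappa(\lceil t'\rceil)\,dt'$ is concave and unbounded. Put $\zeta_j=\delta(0,Y_j)-r^*$. This variable is bounded and has mean zero given $\mathcal F_j$ and $A_j$. Also, $|\delta_j-r^*-\zeta_j|\le2\,\mathrm{err}_j$.

Fix a path in $\mathcal E_\lambda$ on which Lemma 1 holds and $\sum_{j\le k}I_j(x)\zeta_j=O(k^{2/3})$ for every $x$. Constants may depend on this path. Write $\zeta^x_m$ for the value of $\zeta_j$ at the $m$-th visit to $x$. Then $\sum_{m\le n}\zeta_m^x=O(n^{2/3})$, and
$$Q_{k+1}(x)=Q_1(x)+r^*T(N_k(x))+\sum_{m\le N_k(x)}\kappa(m)\zeta_m^x+\sum_{j\le k}I_j(x)\kappa(N_j(x))\,O(\mathrm{err}_j).\tag{12}$$

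**Step One: A Crude Bound on the Clock.** By monotonicity and summation by parts, the first sum in (12) is
$$O\Big(\sum_{m\le k}\kappa(m)m^{-1/3}\Big)=o(T(k)).$$
For the second sum, note that $\kappa(N_j(x))\le T(N_j(x))/N_j(x)\le CT(j)/j$ at visits to $x$. Since $\sum_j\mathrm{err}_j/j<\infty$, Kronecker's lemma shows that this sum is also $o(T(k))$.

Assumption 2 lets us choose $D(x')<d_2<d_1<D(x)$. Choose $c\in(0,1)$ with $(1+c)D(x')<d_2$. By Lemma 1(b), for every large $n$, some $k\in[n,(1+c)n]$ has $\mathrm{err}_{k+1}\le1$. For this $k$, we have $N_k(x)\ge d_1n$ and $N_k(x')\le d_2n$. Subtracting (12) at $x'$ from (12) at $x$, and using $r^*\ne0$, gives
$$(d_1-d_2)n\kappa(n)\le T(d_1n)-T(d_2n)=o(T(2n))=o(T(n)).$$
Therefore $\log T(n)-\log T(n-1)=o(1/n)$. It follows that $T(n)=n^{o(1)}$ and $\kappa(n)\le n^{-1+o(1)}$.

**Step Two: A Functional Equation.** Both sums in (12) now converge. Their tails are at most $k^{-1/3+o(1)}$ and $k^{-\lambda+o(1)}$, respectively. Lemma 1 also gives
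$$|T(N_k(x))-T(kD(x))|\le k^{-\lambda+o(1)},\qquad \mathrm{err}_k\le k^{-\lambda/2+o(1)}.$$
Fix $\sigma\in(0,\lambda/2)$. Subtracting (12) at any two pairs yields
$$T(kD(x))-T(kD(x'))=c_{x,x'}+O(k^{-\sigma}).\tag{13}$$
The bound on $\kappa$ extends (13) to real $k\to\infty$.

**Step Three: Solving the Equation.** Put $\varphi(t)=T(e^t)$. For $L=\log(D(x)/D(x'))>0$, equation (13) reads
$$\varphi(t+L)-\varphi(t)=\alpha_LL+O(e^{-\sigma t})$$
for a constant $\alpha_L$. Hence $\varphi(t+mL)-\alpha_L(t+mL)$ converges locally uniformly as $m\to\infty$. Its limit $\psi_L$ is continuous and $L$-periodic, and
$$\varphi(t)=\alpha_Lt+\psi_L(t)+O(e^{-\sigma t}).$$

Take two such numbers $L,L'$ with irrational ratio. The slopes $\alpha_L$ and $\alpha_{L'}$ must have a common value $\alpha$, and then $\psi_L-\psi_{L'}\to0$. The function $\psi_L(t+L')-\psi_L(t)$ is periodic and tends to zero, so it vanishes. Thus $\psi_L$ has a dense group of periods and is constant. We obtain
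$$T(n)=\alpha\log n+c_0+O(n^{-\sigma}).$$
Here $\alpha>0$, because $T$ is unbounded.

Finally, we use the usual monotone density argument:
$$\frac{T(n+m)-T(n)}m\le\kappa(n)\le\frac{T(n)-T(n-m)}m.$$
Taking $m=\lfloor n^{1-\sigma/2}\rfloor$ gives $\kappa(n)=\alpha/n+O(n^{-1-\sigma/2})$. ∎

## C Proofs of Corollary 1 and Theorem 3

**Lemma 4.** *For a harmonic clock, the eigenvalues of $M$ on $\mathcal M_1$ are the roots of $\chi$. On $\mathcal M_2$, they are these roots together with $-\alpha(1-\beta)$ and $-1$. All of them are excited.*

*Proof.* Let $V_0\subset V$ consist of the functions of the state alone. It has dimension zero on $\mathcal M_1$ and dimension one on $\mathcal M_2$. On $V_0$, we have $Jq=0$ and $Pq=\beta q$. Thus $V_0^2$ is invariant, with
$$M(q,u)=\big(-\alpha(1-\beta)q-\alpha ru,\,-u\big).$$
Transitions do not depend on the action, so every $\ell$ annihilating $V_0$ solves (4). Hence $M$ acts on $V^2/V_0^2$ as a direct sum of copies of $M_0$. This identifies the eigenvalues, none of which is zero.

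Let $v(q,u)=v_1^\top q+v_2^\top u$ be a left eigenvector with eigenvalue $z$. Since $\delta(0,y)=r$ for all $y$,
$$vG(0,y)=(\alpha rv_1+v_2)(s,a)/D(s,a).$$
If this equals $F(s)-F(s')$, taking $s'=s$ gives $\alpha rv_1+v_2=0$. Evaluating $vM=zv$ on $(0,u)$ then gives $zv_2=0$. Hence $v=0$, a contradiction. ∎

### C.1 Proof of Corollary 1

Assumption 2 holds because $\log3/\log2$ is irrational. A nonharmonic local clock has $\Lambda=0$ by Theorem 1. For a harmonic clock, choose $\beta$ with $\alpha(1-\beta)<\min(\lambda,1/2)$. Then apply Lemma 4 and Proposition 1(b). ∎

### C.2 Proof of Theorem 3, Part 1

Assumption 2 holds with the logarithmic ratios $\Delta/\tau$ and $\sqrt2\Delta/\tau$. By Theorems 1 and 2, it remains to treat harmonic clocks on $\mathcal M_2$ with $g>1$. Put
$$\alpha^*=\frac1{g-1+2(1-\beta)},\qquad\text{so that}\qquad \alpha^*(1-\beta)=\frac{1-\alpha^*(g-1)}2=\frac1{\rho_2}<\frac12 .$$
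If $\alpha\le\alpha^*$, the eigenvalue $-\alpha(1-\beta)$ is at least $-1/\rho_2$. If $\alpha\ge\alpha^*$, some root of $\chi$ has real part at least $-(1-\alpha(g-1))/2\ge-1/\rho_2$. Proposition 1(b) applies in both cases. ∎

### C.3 Proof of Theorem 3, Part 2

**Step One: Choosing the Coefficient.** We choose $\alpha$ so that every eigenvalue in Lemma 4 has real part below $-\lambda$.

- If $g>1$ on $\mathcal M_1$, take $\alpha=\rho_1^{-2}$. Then $\chi(z)=(z+1/\rho_1)^2$.
- If $g>1$ on $\mathcal M_2$, take $\alpha=\alpha^*$. Since $\alpha^*>\rho_2^{-2}$, both roots have real part $-1/\rho_2$.
- If $g\le1$, take $\alpha$ large. For $g<1$, the roots tend to $-1/(1-g)$ and $-\infty$ as $\alpha\to\infty$. For $g=1$, their real parts equal $-1/2$.

The coefficient can be chosen independently of $\lambda$ unless $g\le-1$.

**Step Two: Convergence of the Mean Flow.** Let $\Phi_t$ be the flow of $\dot X=f(X)$, and put $X^0=(-Q^*,-\log D)$. In $V^2$, we have $|X^0|=O(\Delta)$.

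On $\mathcal M_1$, choose the representative $q$ with $\|q\|_\infty=\mathrm{sp}(q)$. Then $\mathcal H(Q)-Q=(r+m)\mathbf 1-q$, where $|m|\le\mathrm{sp}(q)$. Also, $w=\mathbf 1+O(|X|)$, and $w=q/\tau-u+O(|X|^2)$ modulo constants. Therefore, for $|X|\le1$,
$$f(X)=\Big(\alpha\big[(g-1)q-ru+O(|X|^2)\big],\ \ q/\tau-u+O(|X|^2)\Big),$$
with constants independent of $\Delta$ and $\alpha$. The linear part is stable and does not depend on $\Delta$. So the basin of attraction of $0$ contains a ball whose radius is independent of $\Delta$.

If $g\le-1$, the radius is also independent of $\alpha$. To see this, fix $\theta\in(|g|/(1+|g|),1)$ and consider $\max\{\mathrm{sp}(q),\theta\,\mathrm{sp}(\tau u)\}$. When the first term attains the maximum, its upper logarithmic derivative is at most $\alpha[-1-|g|+|g|/\theta+O(|X|)]$. When the second does, its upper logarithmic derivative is at most $\theta-1+O(|X|)$. Both bounds are strictly negative on a fixed small ball.

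Thus $\Phi_t(X^0)\to0$ for all sufficiently small $\Delta$. On $\mathcal M_2$, the pairs $(q,u)$ that do not depend on the state form an invariant subspace containing $X^0$. The vector field on this subspace is that of $\mathcal M_1$, so the same conclusion holds.

**Step Three: Tracking the Flow.** Running $\alpha/(n+h)$ from zero counts is the same as running $\alpha/n$ from iteration $k_0=h|\mathcal X|+1$, with all counts equal to $h$. In this indexing, $X_{k_0}=X^0$. Equation (2) holds with $U=0$ and constants independent of $h$. Take $\mathcal C$ to contain the unit neighborhood of the orbit of $X^0$.

Let $K_i=2^ik_0$. Since $\lambda<1/2$, Azuma's maximal inequality and a union bound show that
$$\max_{K_i\le k\le K_{i+1}}\Big|\sum_{j=K_i}^{k-1}\xi_j/j\Big|\le K_i^{-\lambda}\quad\text{for all }i,$$
with probability tending to one as $h\to\infty$. Work on this event, with $h$ large. Gronwall's inequality, applied up to the first exit from $\mathcal C$, gives
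$$X_k=\Phi_{\log(k/K_i)}(X_{K_i})+O(K_i^{-\lambda}),\qquad K_i\le k\le K_{i+1},$$
provided that this arc of the flow stays in $\mathcal C$ at distance at least $1/2$ from its boundary.

By Step One, there are $\lambda'>\lambda$ and a norm such that $\|\Phi_{\log2}(X)\|\le2^{-\lambda'}\|X\|$ on a small ball around $0$. For large $h$, the sequence $X_{K_i}$ enters this ball after a fixed number of blocks. From then on,
$$\|X_{K_{i+1}}\|\le2^{-\lambda'}\|X_{K_i}\|+CK_i^{-\lambda}.$$
It therefore stays in the ball, and $|X_k|=O(k^{-\lambda})$. ∎
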